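# Limits of weighted density estimators for biased data observed in many small samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known link distorts the distributions of $n$ independent samples of size $k\sim\kappa\log n$. Each sample has its own bounded random density on $[0,1]$, and the target is the mean density, assumed to be Hölder. We suppose that the Chebyshev coefficients of the weight function of the link decay geometrically with ratio $\rho$, and that the constants defining the class are large enough. We determine the pointwise and the integrated minimax risk up to factors $n^{o(1)}$. A weighted kernel estimator with new rank weights is optimal at a point. For the integrated risk, averaging sample-by-sample estimators is optimal for every $\kappa$ if and only if $\rho\le 1/2$. Otherwise, on an explicit range of $\kappa$, every such average loses a power of $n$ to a spectral estimator. In the Poisson pile-up model with parameter $\mu$, the transition occurs at $\mu=2\log 3$.

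**Keywords.** Biased data. L-statistics. Minimax lower bounds. Chebyshev polynomials. Pile-up model.

## 1. Introduction

Biased data often come as many small samples rather than as one large sample. In fluorescence lifetime imaging, for instance, every pixel has its own lifetime distribution and may contribute only a few arrival times, all distorted by pile-up. This paper asks how much of the distortion can then be removed.

In the model of Comte and Rebafka (2016), a sample $Z_1,\dots,Z_k$ has cumulative distribution function (cdf) $G=H\circ F$, where the link $H$ is known. The density $f$ of $F$ is estimated by L-statistics such as

$$\frac1k\sum_{i=1}^k w\Big(\frac ik\Big)K_h(x-Z_{(i)}),\qquad w=\frac1{\dot H\circ H^{-1}}. \tag{1}$$

For a single sample, their risk bounds have the classical exponent $2\beta/(2\beta+1)$, which cannot be improved. The weights $w(i/k)$ correct the distortion only approximately, but the residual bias is hidden by the variance.

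This is no longer so when there are many samples. Let $f_1,\dots,f_n$ be independent identically distributed (i.i.d.) random densities with cdfs $F_1,\dots,F_n$. Given these, we observe independent variables

$$Z_{j,1},\dots,Z_{j,k}\ \text{ with cdf }\ G_j=H\circ F_j,\qquad j=1,\dots,n, \tag{2}$$

and we wish to estimate $\bar f=\mathbb E[f_1]$. In the pile-up model, pooling the samples is inconsistent, and averaging (1) leaves a bias of order at least $1/k$ (Section 5). Three questions arise. How much can be gained by changing the weights? Can any other method do better? How large must $k$ be for the classical exponent to return?

We answer them for $k\sim\kappa\log n$, under the assumptions of Section 2: $w$ has geometrically decaying Chebyshev coefficients, the $f_j$ are bounded, and $\bar f$ lies in a sufficiently large Hölder ball. New weights in (1) give a polynomial rate, and no estimator has a better exponent at a point. The same exponent is the limit, in integrated risk, for every average of sample-by-sample estimators. When the distortion is strong, this limit can be beaten by first learning the directions in which the samples differ. We find the exact exponent in that case too, and the critical values of $\kappa$. All rates are determined up to factors $n^{o(1)}$. The estimators use the smoothness index, and adaptation is not treated.

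The closest earlier work concerns binomial mixtures, since the number of points of a sample that lie below $x$ is binomial with random parameter $G_j(x)$. Tian et al. (2017) and Vinayak et al. (2019) obtain Wasserstein rates for the mixing law, and the latter expand Chebyshev polynomials in the Bernstein basis, as we do. Lee and Kennedy (2026) obtain minimax rates for a smooth mixing density from the spectral decomposition of Derriennic (1981), whose arcsine version we use (see Diaconis et al., 2008). In those problems the usable polynomial degree is needed only up to a constant factor. Here that factor enters the exponent. Polynomial bias correction for scalar average effects in panel data appears in Davezies et al. (2021), and Beyhum et al. (2026) give a general correction of infinite order.

Polyanskiy and Wu (2019) show, under general conditions, that sample averages are minimax up to constants for a real-valued affine functional of a mixing law. The optimality of some average at a point is therefore expected. What is new there is the explicit exponent and the fact that rank weights suffice. To our knowledge, the integrated rate and the failure of averaging have no earlier counterpart in this model. Our lower bounds use moment matching, in the tradition of Lepski et al. (1999). Our spectral step borrows from principal component analysis of density families (Kneip and Utikal, 2001) and from the use of within-group moments in mixture models (Vandermeulen and Scott, 2019).

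Section 2 sets out the model and Section 3 defines three estimators. The risk bounds are stated in Section 4 and specialized to pile-up in Section 5. Section 6 contains the proofs.

## 2. Model and Assumptions

**2.1. Notations.** We write $\dot u$ for the derivative of $u$ and $u^{(q)}$ for its derivative of order $q$. The norm $\|\cdot\|_2$ and the product $\langle\cdot,\cdot\rangle$ are those of $\mathbb L^2([0,1])$. For $\beta>0$, let $\ell$ be the largest integer strictly below $\beta$. The class $\Sigma(\beta,L)$ consists of the functions on $\mathbb R$ with $|u^{(\ell)}(x)-u^{(\ell)}(x')|\le L|x-x'|^{\beta-\ell}$ for all $x,x'$.

The Chebyshev polynomials on $[0,1]$ are $T_r(u)=\cos(r\arccos(2u-1))$. They are orthogonal for the arcsine law $\mathrm{Beta}(1/2,1/2)$, with squared norm $1$ for $r=0$ and $1/2$ otherwise. On $[0,1]$ we have $|T_r|\le1$, and Markov's inequality gives $|T_r^{(q)}|\le(2r^2)^q$ for $q\ge1$.

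The letters $c,C$ denote positive constants independent of $n$. We write $u_n\lessapprox v_n$ if $u_n\le n^{o(1)}v_n$, uniformly in the law of the data, the evaluation point and any running index.

**2.2. Model and assumptions.** The link $H$ is a continuously differentiable increasing bijection of $[0,1]$. Its weight function $w$ is the derivative of $H^{-1}$, so the densities of $F$ and $G$ satisfy $f=(w\circ G)\,g$. Let $w=\sum_{r\ge0}c_rT_r$ be the Chebyshev expansion of $w$. We assume the following.

- **(H1)** $0<a\le\dot H\le d<\infty$.
- **(H2)** $(\sup_{j\ge r}|c_j|)^{1/r}\to\rho\in(0,1)$ as $r\to\infty$. We put $\gamma=\log(1/\rho)$.
- **(H3)** $k/\log n\to\kappa\in(0,\infty)$.

Under (H1)–(H2), the functions $w$ and $H$ are infinitely differentiable, so the link satisfies the conditions of Comte and Rebafka (2016).

Let $\mathcal P$ be the set of laws $\Pi$ of a random density $f$ such that $f$ vanishes outside $[0,1]$, $f\le B$, and $\bar f=\mathbb E[f]\in\Sigma(\beta,L)$. Let $\mathcal P^{\rm s}\subset\mathcal P$ be the subset on which $f$ itself belongs to $\Sigma(\beta,L)$ almost surely. In both cases $g\le dB$.

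For a class $\mathcal Q$, the minimax risks in model (2) are

$$R_n^{\rm pt}(\mathcal Q)=\inf_{\hat f}\sup_{\Pi\in\mathcal Q}\mathbb E\big[(\hat f-\bar f)^2(1/2)\big],\qquad R_n^{\rm int}(\mathcal Q)=\inf_{\hat f}\sup_{\Pi\in\mathcal Q}\mathbb E\big[\|\hat f-\bar f\|_2^2\big].$$

We call an estimator *averaged* if it has the form

$$\hat f=\frac1n\sum_{j=1}^n\Xi(Z_{j,1},\dots,Z_{j,k}), \tag{3}$$

where $\Xi$ is any measurable map into $\mathbb L^2([0,1])$, possibly depending on $n$. This covers weighted and plug-in estimators, with any bandwidth or model selection carried out within each sample. We write $R_n^{\rm av}(\mathcal Q)$ for the integrated minimax risk among averaged estimators.

## 3. Density estimators

**3.1. Rank weights.** Put $\phi_r=\mathbb E[(T_r\circ G)\,g]$. Then

$$\bar f=\sum_{r\ge0}c_r\phi_r,\qquad |\phi_r|\le dB. \tag{4}$$

For $r\le k-1$, define $b_{r,1},\dots,b_{r,k}$ by

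$$T_r(u)=\sum_{i=1}^kb_{r,i}\binom{k-1}{i-1}u^{i-1}(1-u)^{k-i}.$$

Given $G_j$, the order statistic $Z_{j,(i)}$ has density $k\binom{k-1}{i-1}G_j^{i-1}(1-G_j)^{k-i}g_j$. Hence

$$\hat L_r(\psi)=\frac1{nk}\sum_{j=1}^n\sum_{i=1}^kb_{r,i}\,\psi(Z_{j,(i)})\quad\text{satisfies}\quad\mathbb E[\hat L_r(\psi)]=\langle\psi,\phi_r\rangle. \tag{5}$$

**3.2. Choice of the degree.** The variance of $\hat L_r$ grows quickly with $r$. The growth is governed by

$$I(\theta)=\frac{1+\theta}2\log(1+\theta)+\frac{1-\theta}2\log(1-\theta)=\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)},\qquad 0\le\theta\le1 .$$

For $y\ge0$ define

$$\theta(y)=\max\{\theta\in[0,1]:2\kappa I(\theta)\le y\},\qquad J(y)=2\kappa\gamma\,\theta(y). \tag{6}$$

Put also $\bar r(y)=\lfloor(k-1)\theta(y)\rfloor$ and $z_r=2\kappa I(r/(k-1))$. Note that $z_r\le y$ for $r\le\bar r(y)$.

Lemma 6.2 gives these quantities their meaning. Degree $r$ inflates the variance by at most about $n^{z_r}$. An effective sample size $n^y$ therefore allows degrees up to $\bar r(y)$, and the remaining squared bias is at most about $n^{-J(y)}$.

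Let

$$\Phi_0(y)=\min\{y,\,J(y)\},\qquad\Phi_1(y)=\min\{y,\ y/2+J(y/2)\}.$$

For $i=0,1$, define $y_i\in(0,1)$ and $\alpha_i$ by

$$\alpha_i=2\beta(1-y_i)=\Phi_i(y_i). \tag{7}$$

The solution is unique because $\Phi_i$ is continuous, nondecreasing and vanishes only at $0$. Write $\alpha_*=2\beta/(2\beta+1)$ for the classical exponent. Since $\Phi_i(y)\le y$, we have $\alpha_i\le\alpha_*\le y_i$.

**3.3. Kernel estimators.** Let $K$ be a bounded, compactly supported kernel of order $\ell$, and let $K_h=K(\cdot/h)/h$. The first estimator is the average of (1) with different weights:

$$\hat f^{(1)}(x)=\frac1{nk}\sum_{j=1}^n\sum_{i=1}^kW_i\,K_h(x-Z_{j,(i)}),\qquad W_i=\sum_{r\le\bar r(y_0)}c_rb_{r,i},\qquad h=n^{y_0-1}.$$

The second is intended for $\mathcal P^{\rm s}$ and uses one bandwidth per degree:

$$\hat f^{(2)}(x)=\sum_{r\le\bar r(1)}c_r\hat L_r\big(K_{h_r}(x-\cdot)\big),\qquad h_r=n^{-(1-z_r)/(2\beta+1)}.$$

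Both are averaged estimators.

**3.4. Spectral projection estimator.** Let $\varphi_1,\dots,\varphi_D$ be the trigonometric basis on $[0,1]$, where $D$ is the smallest odd integer above $n^{1-y_1}$. Let $S$ be its span. Define a symmetric operator $\hat\Gamma$ on $S$ from the first $n_1=\lfloor n/2\rfloor$ samples by

$$\langle u,\hat\Gamma u\rangle=\frac1{n_1}\sum_{j\le n_1}u(Z_{j,1})\,u(Z_{j,2})\,\big(2-\max(Z_{j,1},Z_{j,2})\big). \tag{8}$$

Let $\hat P_p$ be the orthogonal projection on the eigenvectors associated with its $p$ largest eigenvalues. Put $\hat\phi_r=\sum_{l\le D}\hat L_r(\varphi_l)\varphi_l$, where $\hat L_r$ is now the average over the other $n-n_1$ samples. The third estimator is

$$\hat f^{(3)}=\sum_{r\le\bar r(1)}c_r\hat P_{p_r}\hat\phi_r,\qquad p_r=\begin{cases}D&\text{if }z_r\le y_1/2\text{ or }J(z_r)\ge z_r,\\ \min\{D,\lceil n^{(1-z_r)/2}\rceil\}&\text{otherwise.}\end{cases}$$

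Thus the noisy corrections of high degree are applied only in directions learned from the data.

## 4. Theoretical results on the estimators

Throughout this section, (H1)–(H3) hold, $\beta>0$, and $L,B\ge C_0$, where $C_0$ depends only on $H$ and $\beta$.

**4.1. Pointwise risk.**

**Theorem 4.1.** *We have $R_n^{\rm pt}(\mathcal P)=n^{-\alpha_0+o(1)}$, and $\hat f^{(1)}$ attains this rate.*

At a point, changing the weights in (1) therefore yields the largest possible exponent.

**4.2. Integrated risk.**

**Theorem 4.2.** *We have*

$$R_n^{\rm av}(\mathcal P)=n^{-\alpha_0+o(1)}\qquad\text{and}\qquad R_n^{\rm int}(\mathcal P)=n^{-\min\{\alpha_1,J(1)\}+o(1)}.$$

*These rates are attained by $\hat f^{(1)}$ and $\hat f^{(3)}$ respectively. If $\beta\ge1/2$, the second exponent equals $\min\{\alpha_*,J(1)\}$.*

The two rates can differ for the following reason. An averaged estimator has to learn the correction in each window of width $h$ from about $nh$ observations. But the functions $\phi_r$ are close to a space of small dimension, which pairs of observations reveal (Lemma 6.3). Within that space all $n$ samples are useful. This differs from the failure of linear estimators found by Donoho et al. (1996), which comes from spatially inhomogeneous smoothness. Here the target is Hölder and the loss is quadratic.

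**4.3. Smooth individual densities.** The term $n^{-J(1)}$ remains even when every $f_j$ is smooth.

**Theorem 4.3.** *The risks $R_n^{\rm pt}(\mathcal P^{\rm s})$, $R_n^{\rm int}(\mathcal P^{\rm s})$ and $R_n^{\rm av}(\mathcal P^{\rm s})$ all equal $n^{-\min\{\alpha_*,J(1)\}+o(1)}$, and $\hat f^{(2)}$ attains this rate.*

For $\beta\ge1/2$, the spectral estimator thus has the same integrated exponent as if all individual densities were smooth.

**4.4. Critical sample sizes.** For $s>0$, let $\vartheta(s)$ be the largest $\theta\in(0,1]$ with $I(\theta)\le s\theta$. Put

$$\kappa_0=\frac{\alpha_*}{2\gamma\,\vartheta(\gamma)},\qquad\kappa_1=\max\Big\{\frac{\alpha_*}{2\gamma\,\vartheta(\gamma/\alpha_*)},\ \frac{\kappa_0}2\Big\}.$$

**Corollary 4.1.** *The following statements hold over $\mathcal P$.*

1. *The risks $R_n^{\rm pt}$ and $R_n^{\rm av}$ have the classical exponent $\alpha_*$ if and only if $\kappa\ge\kappa_0$. The risk $R_n^{\rm int}$ has this exponent if and only if $\kappa\ge\kappa_1$.*
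2. *If $\rho\le1/2$, all three risks equal $n^{o(1)}(n^{-\alpha_*}+\rho^{2k})$, for every $\kappa$.*
3. *If $\rho>1/2$, then $\kappa_1<\kappa_0$. For $\kappa_1\le\kappa<\kappa_0$, the ratio $R_n^{\rm av}/R_n^{\rm int}$ equals $n^{\alpha_*-\alpha_0+o(1)}$, with $\alpha_*-\alpha_0>0$.*

Since $\kappa_1\ge\kappa_0/2$, giving up averaging can save at most half of the observations per sample that are needed for the classical exponent.

## 5. The pile-up model

Suppose that each observation is the minimum of $N$ draws from $F$, where $N$ is Poisson with parameter $\mu$, conditioned to be positive. Then $H(u)=(1-\mathrm e^{-\mu u})/(1-\mathrm e^{-\mu})$, and (H1) holds. The generating function of the Chebyshev polynomials gives

$$w(u)=\frac{2}{\mu\,[\coth(\mu/2)-(2u-1)]}=\frac{2\sinh(\mu/2)}\mu\Big(1+2\sum_{r\ge1}\tanh^r(\mu/4)\,T_r(u)\Big).$$

So (H2) holds with $\rho=\tanh(\mu/4)$. By Corollary 4.1, averaging attains the integrated minimax exponent for every $\kappa$ if and only if

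$$\mu\le2\log3\approx2.197 .$$

In that range, $\kappa_0=\kappa_1=\beta/[(2\beta+1)\log\coth(\mu/4)]$. As $\mu\to\infty$ we have $\gamma\sim2\mathrm e^{-\mu/2}$, and $\vartheta(s)\sim2s$ as $s\to0$. Hence

$$\kappa_0\sim\frac{\alpha_*\,\mathrm e^\mu}{16},\qquad\frac{\kappa_1}{\kappa_0}\to\max\Big\{\alpha_*,\frac12\Big\}.$$

We compare this with the two direct uses of (1). Applied to the pooled data, it targets the density of $H^{-1}(\mathbb E[G])$. As $H^{-1}$ is strictly convex, this cdf differs from $\mathbb E[F]$ wherever $G(x)$ is not degenerate.

Applied sample by sample and then averaged, (1) has total mass

$$\frac1k\sum_{i=1}^kw(i/k)\ge1+\frac{\min\dot w}{2k},$$

whatever the bandwidths, and $\min\dot w>0$. With a compactly supported kernel and bandwidths at most one, its squared error in $\mathbb L^2(\mathbb R)$ is therefore at least $c/k^2$. Under (H3) this bound is of order $(\log n)^{-2}$, whereas the weights $W_i$ give a power of $n$.

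## 6. Appendix

**6.1. Preliminary results.** The function $I$ is convex and increasing, so $J$ is continuous, nondecreasing and concave, with $J(0)=0$. The series for $I$ gives $I(s\theta)\le s^2I(\theta)$ for $0\le s\le1$. Therefore

$$J(z)\ge\sqrt z\,J(1),\qquad0\le z\le1. \tag{9}$$

Define $\lambda_{r,m}=0$ for $r>m$, and otherwise

$$\lambda_{r,m}=\prod_{i=0}^{r-1}\frac{m-i}{m+1+i}=\binom{2m}{m+r}\Big/\binom{2m}m .$$

This is nonincreasing in $r$ and nondecreasing in $m$. The entropy bounds for binomial coefficients place $\binom{2m}{m+r}4^{-m}\mathrm e^{2mI(r/m)}$ between $1/(2m+1)$ and $1$. Thus

$$(2m+1)^{-1}\le\lambda_{r,m}\,\mathrm e^{2mI(r/m)}\le2m+1,\qquad 0\le r\le m,\ m\ge1. \tag{10}$$

The next lemma is classical (Diaconis et al., 2008). We include its short proof.

**Lemma 6.1.** *Let $t$ have the arcsine law and, given $t$, let $X$ be binomial $(m,t)$. Put $Q_{r,m}(X)=\mathbb E[T_r(t)\mid X]$. Then*

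$$\mathbb E[Q_{r,m}(X)\mid t]=\lambda_{r,m}T_r(t)\qquad\text{and}\qquad\mathbb E[Q_{r,m}(X)^2]\le\lambda_{r,m}.$$

*Proof.* The operator $u\mapsto\mathbb E[\mathbb E[u(t)\mid X]\mid t]$ is self-adjoint for the arcsine law. Given $X$, the variable $t$ is $\mathrm{Beta}(X+1/2,m-X+1/2)$, so

$$\mathbb E[t^r\mid X]=\prod_{i<r}\frac{X+1/2+i}{m+1+i}.$$

The factorial moments of the binomial law show that the operator maps $t^r$ to $\lambda_{r,m}t^r$ plus terms of lower degree. By self-adjointness, $T_r$ is an eigenfunction with eigenvalue $\lambda_{r,m}$. Finally, $\mathbb E[Q_{r,m}(X)^2]=\mathbb E[Q_{r,m}(X)T_r(t)]=\lambda_{r,m}\mathbb E[T_r(t)^2]$. □

**Lemma 6.2.** *Uniformly in $r\le k-1$ and $\Pi\in\mathcal P$, and for fixed $y>0$,*

$$\operatorname{Var}\hat L_r(\psi)\lessapprox n^{z_r-1}\|\psi\|_2^2,\qquad c_r^2\lessapprox n^{-J(z_r)},\qquad\Big(\sum_{r>\bar r(y)}|c_r|\Big)^2\lessapprox n^{-J(y)}.$$

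*Proof.* Take $m=k-1$ in Lemma 6.1. Its first identity says that $b_{r,i+1}=Q_{r,m}(i)/\lambda_{r,m}$. Moreover,

$$\mathbb P(X=i)=4^{-m}\binom{2i}i\binom{2m-2i}{m-i}\ge\frac1{(2i+1)(2m-2i+1)}\ge\frac1{k^2}.$$

Its second statement and (10) then give $\max_ib_{r,i}^2\le k^2/\lambda_{r,m}\lessapprox n^{z_r}$. The samples are i.i.d., so the Cauchy–Schwarz inequality within a sample yields

$$\operatorname{Var}\hat L_r(\psi)\le n^{-1}\max_ib_{r,i}^2\ \mathbb E[\psi^2(Z_{1,1})]\lessapprox n^{z_r-1}\|\psi\|_2^2 .$$

By (H2), $\sum_{j\ge r}|c_j|\le C_{\gamma'}\mathrm e^{-\gamma'r}$ for every $0<\gamma'<\gamma$. As $k=O(\log n)$, this sum is $\lessapprox\mathrm e^{-\gamma r}$ uniformly in $r\le k$. The last two claims follow from $J(z_r)=2\kappa\gamma r/(k-1)$ and $\bar r(y)+1\ge(k-1)\theta(y)$. □

In the upper bounds, the errors of at most $k$ degrees are added by Minkowski's inequality. This costs a factor $k^2=n^{o(1)}$ relative to the largest squared error.

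**6.2. Upper bounds for the kernel estimators.** By (4) and (5), the mean of $\hat f^{(1)}$ is $K_h*(\bar f-\sum_{r>\bar r(y_0)}c_r\phi_r)$. Taylor's formula gives $\|K_h*\bar f-\bar f\|_\infty\le Ch^\beta$. By Lemma 6.2, uniformly in $x$,

$$\mathbb E\big[(\hat f^{(1)}-\bar f)^2(x)\big]\lessapprox n^{-2\beta(1-y_0)}+n^{-J(y_0)}+\max_{0\le z\le y_0}n^{-(J(z)+y_0-z)}.$$

The concave function $z\mapsto J(z)+y_0-z$ is smallest at an endpoint, so it is at least $\Phi_0(y_0)=\alpha_0$. The right-hand side is therefore at most $3n^{-\alpha_0}$. This proves the upper bound in Theorem 4.1 and, after integration, the first upper bound in Theorem 4.2.

Now let $\Pi\in\mathcal P^{\rm s}$. Since $f\in\Sigma(\beta,L)$ vanishes outside $[0,1]$, its derivatives up to order $\ell$ are bounded by a constant. We have $(T_r\circ G)g=(V_r\circ F)f$ with $V_r=(T_r\circ H)\dot H$. By Markov's inequality, the derivatives of $V_r\circ F$ up to order $\ell+1$ are at most $Ck^C$. It follows that $\phi_r\in\Sigma(\beta,Ck^C)$ for $r<k$.

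The mean squared error of $\hat L_r(K_{h_r}(x-\cdot))$ as an estimator of $\phi_r(x)$ is thus $\lessapprox h_r^{2\beta}+n^{z_r-1}/h_r=2n^{-\alpha_*(1-z_r)}$. Hence

$$\mathbb E\big[(\hat f^{(2)}-\bar f)^2(x)\big]\lessapprox n^{-J(1)}+\max_{0\le z\le1}n^{-(J(z)+\alpha_*(1-z))}\le2n^{-\min\{\alpha_*,J(1)\}},$$

again by concavity. This proves the upper bounds in Theorem 4.3. □

**6.3. Upper bound for the spectral estimator.** Let $P$ be the orthogonal projection on $S$.

**Lemma 6.3.** *Uniformly in $r\le k-1$, $1\le p<D$ and $\Pi\in\mathcal P$,*

$$\mathbb E\big[\|(P-\hat P_p)\phi_r\|_2^2\big]\lessapprox p^{-1}+n^{-y_1/2}.$$

*Proof.* Let $\Gamma=\mathbb E[\hat\Gamma]$. For $u\in S$, put $V(x)=\int_0^xug$. Conditioning on $g$ in (8) gives

$$\langle u,\Gamma u\rangle=\mathbb E\big[V(1)^2+\|V\|_2^2\big].$$

So $\Gamma$ is nonnegative, and Bessel's inequality gives $\operatorname{tr}\Gamma\le2\mathbb E\|g\|_2^2\le2dB$. Integration by parts yields

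$$\Big|\int_0^1u\,(T_r\circ G)\,g\Big|=\Big|V(1)-\int_0^1V\,(\dot T_r\circ G)\,g\Big|\le|V(1)|+2r^2dB\,\|V\|_2 .$$

Taking expectations, we obtain

$$\langle u,\phi_r\rangle^2\le Ck^4\,\langle u,\Gamma u\rangle,\qquad u\in S. \tag{11}$$

The $(p+1)$-th largest eigenvalue of $\Gamma$ is at most $2dB/p$. By Weyl's inequality, every unit vector $u$ in the range of $P-\hat P_p$ satisfies

$$\langle u,\Gamma u\rangle\le\langle u,\hat\Gamma u\rangle+\|\hat\Gamma-\Gamma\|_{\rm op}\le2dB/p+2\|\hat\Gamma-\Gamma\|_{\rm op}.$$

Taking the supremum over such $u$ in (11), we see that it remains to bound $\mathbb E\|\hat\Gamma-\Gamma\|_{\rm op}$.

Let $v(x)=(\varphi_l(x))_{l\le D}$, so that $|v(x)|^2=D$. The matrix of $\hat\Gamma$ is the average of $n_1$ independent copies of

$$Y=\tfrac12\big(2-\max(Z_{1,1},Z_{1,2})\big)\big(v(Z_{1,1})v(Z_{1,2})^\top+v(Z_{1,2})v(Z_{1,1})^\top\big).$$

For a unit vector $u$ we have $|Yu|\le\sqrt D\,(|u(Z_{1,1})|+|u(Z_{1,2})|)$. Hence $\|Y\|_{\rm op}\le2D$ and $\|\mathbb E[Y^2]\|_{\rm op}\le4dBD$. Lemma 6.4 gives

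$$\mathbb E\|\hat\Gamma-\Gamma\|_{\rm op}\lessapprox\sqrt{D/n}+D/n\lessapprox n^{-y_1/2}.\qquad\square$$

We now write

$$\hat f^{(3)}-\bar f=(P\bar f-\bar f)-\sum_{r>\bar r(1)}c_rP\phi_r+\sum_{r\le\bar r(1)}c_r\big(\hat P_{p_r}\hat\phi_r-P\phi_r\big).$$

The periodic extension of $\bar f$ is $\beta$-Hölder, so Jackson's theorem gives $\|P\bar f-\bar f\|_2^2\le CD^{-2\beta}\le Cn^{-\alpha_1}$. The second term has squared norm $\lessapprox n^{-J(1)}$.

Let $E_r$ be the expected squared norm of the $r$-th term of the last sum, and write $z=z_r\in[0,1]$. The two halves of the data are independent. Applying Lemma 6.2 to each eigenvector of $\hat\Gamma$, conditionally on the first half, gives

$$\mathbb E\|\hat P_p(\hat\phi_r-P\phi_r)\|_2^2\lessapprox p\,n^{z-1}.$$

*Case $z\le y_1/2$ or $J(z)\ge z$.* Here $p_r=D$, so $E_r\lessapprox n^{-(J(z)+y_1-z)}$. If $J(z)\ge z$, the exponent is at least $y_1\ge\alpha_1$. If $z\le y_1/2$, concavity shows that it is at least $\Phi_1(y_1)=\alpha_1$.

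*Case $z>y_1/2$ and $J(z)<z$.* Lemma 6.3 and the choice of $p_r$ give

$$E_r\lessapprox n^{-(J(z)+y_1/2)}+n^{-(J(z)+(1-z)/2)}.$$

This also holds if $p_r=D$, since there is then no projection error. The first exponent is at least $J(y_1/2)+y_1/2\ge\alpha_1$. The second is at least $J(1)$, because (9) and $J(z)<z$ imply

$$J(1)-J(z)\le J(z)(z^{-1/2}-1)\le\sqrt z-z\le(1-z)/2 .$$

Altogether, $\mathbb E\|\hat f^{(3)}-\bar f\|_2^2\lessapprox n^{-\min\{\alpha_1,J(1)\}}$. □

**6.4. Lower bounds.** The main lower bounds come from a single construction.

**Proposition 6.1.** *Let $0\le z\le y\le1$ with $y>0$. Put $\alpha=y-z+J(z)$ and suppose that $\alpha\ge2\beta(1-y)$. Then each of the following risks is at least $n^{-\alpha-o(1)}$:*

- *(a) $R_n^{\rm pt}(\mathcal P)$;*
- *(b) $R_n^{\rm pt}(\mathcal P^{\rm s})$ and $R_n^{\rm int}(\mathcal P^{\rm s})$, if $y=1$;*
- *(c) $R_n^{\rm int}(\mathcal P)$, if $z\le y/2$;*
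- *(d) $R_n^{\rm av}(\mathcal P)$.*

*Proof.* Fix $\eta>0$, take $n$ large, and set

$$\varepsilon=n^{-\eta},\qquad h=n^{y-1}/10,\qquad\tau=\varepsilon\,n^{(z-y)/2}.$$

We shall place bumps with random signs near $1/2$, and correlate the signs with a Chebyshev polynomial of the mass lying to their left.

*Step 1: the degree.* There is an integer $r=r_n$ such that, for every fixed $q$,

$$c_r^2=n^{-J(z)+o(1)},\qquad\sum_{j\ge r}(1+j)^q|c_j|\lessapprox|c_r|,\qquad\lambda_{r,k}\lessapprox n^{-z}. \tag{12}$$

If $z=0$, take $r=0$ and note that $c_0\ge1/d$. If $z>0$, put $r_0=\lfloor k\theta(z)\rfloor+1$ and let $r$ maximize $|c_j|$ over $j\ge r_0$. By (H2), both $|c_r|$ and $\sum_{j\ge r_0}(1+j)^q|c_j|$ equal $\rho^{r_0(1+o(1))}$. This gives the first two claims. If $\theta(z)=1$, then $r>k$ and $\lambda_{r,k}=0$. Otherwise $r_0\le k$ and $2\kappa I(\theta(z))=z$, and (10) gives $\lambda_{r,k}\le\lambda_{r_0,k}\lessapprox n^{-z}$.

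*Step 2: the random densities.* Fix $C^\infty$ cdfs $A_0,A_1,A_2$ on $\mathbb R$ whose densities are supported in $[0,\frac13]$, $[\frac13,\frac23]$ and $[\frac23,1]$ respectively, with $\dot A_1\ge2$ on $[0.4,0.6]$. Fix a $C^\infty$ function $\Psi$ supported in $(-\frac12,\frac12)$, with $\Psi(0)=0$, $\dot\Psi(0)=1$ and $|\dot\Psi|\le1$.

Put $x_l=\frac12+lh$, and keep the integers $l$ for which the cell $\mathcal C_l=[x_l-\frac h2,x_l+\frac h2)$ lies in $[0.4,0.6]$. There are at least $c/h$ of them, including $l=0$. Let $\Psi_l(x)=\Psi((x-x_l)/h)$.

Let $t$ have the arcsine law. For $v\in[0,1]$ define

$$\Lambda_j(v)=\mathbb E\big[T_j(t)\,H^{-1}\big((1-\varepsilon)t+\varepsilon v\big)\big],\qquad\Theta(v)=\frac{\Lambda_0(v)-\Lambda_0(0)}{\Lambda_0(1)-\Lambda_0(0)}.$$

Then $\Theta$ is a bijection of $[0,1]$ with $a/d\le\dot\Theta\le d/a$. Each derivative of $\Theta$, and hence of $\Theta^{-1}$, is bounded uniformly in $\varepsilon$. For a vector of signs $\xi=(\xi_l)$, set

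$$G_{t,\xi}=(1-\varepsilon)\,t\,A_0+\varepsilon\,\Theta^{-1}\circ\Big(A_1+h\sum_l\xi_l\Psi_l\Big)+(1-\varepsilon)(1-t)\,A_2 .$$

This is a cdf. The density $f_{t,\xi}$ of $H^{-1}\circ G_{t,\xi}$ vanishes outside $[0,1]$ and is bounded by a constant depending only on $H$.

For $\omega=(\omega_l)$ with entries in $\{-1,0,1\}$, let the $\xi_l$ be independent given $t$, with

$$\mathbb P(\xi_l=\pm1\mid t)=\tfrac12\big(1\pm\omega_l\tau T_r(t)\big).$$

Let $\Pi_\omega$ be the resulting law of $f_{t,\xi}$, and let $\bar f_\omega$ be its mean.

*Step 3: the mean densities.* Put $U=\Lambda_r\circ\Theta^{-1}$. The map $\Lambda_0\circ\Theta^{-1}$ is affine. On $[\frac13,\frac23]$, the cdf of $\bar f_\omega$ therefore equals

$$\Lambda_0(0)+(\Lambda_0(1)-\Lambda_0(0))A_1+\tau\sum_l\omega_l\Delta_l,$$

where

$$\Delta_l=\frac{U(A_1+h\Psi_l)-U(A_1-h\Psi_l)}2=\frac{h\Psi_l}2\int_{-1}^1\dot U(A_1+sh\Psi_l)\,\mathrm ds. \tag{13}$$

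On the two outer pieces the cdf does not depend on $\omega$, and it is a smooth function of $A_0$ or $A_2$. The derivatives of all three pieces vanish to every order at $\frac13$ and $\frac23$. Thus

$$\bar f_\omega=\bar f_0+\sum_l\omega_l\zeta_l,\qquad\zeta_l=\tau\dot\Delta_l .$$

Here $\zeta_l$ is supported in $\mathcal C_l$. Each derivative of $\bar f_0$ is bounded by a constant depending only on $H$ and on its order.

Let $w_r=\sum_{j\ge r}c_jT_j$. Since $T_r$ is orthogonal to polynomials of lower degree,

$$\Lambda_r^{(q)}(v)=\varepsilon^q\,\mathbb E\big[T_r(t)\,w_r^{(q-1)}\big((1-\varepsilon)t+\varepsilon v\big)\big],\qquad q\ge1 .$$

By (12) and Markov's inequality, $\|w_r^{(q)}\|_\infty\lessapprox|c_r|$ for each fixed $q\ge0$. In particular,

$$\big|\dot\Lambda_r(v)-\varepsilon c_r\mathbb E[T_r(t)^2]\big|\le\varepsilon^2\|\dot w_r\|_\infty=o(\varepsilon|c_r|).$$

Consequently $\dot U$ has constant sign, $|\dot U|\ge c\,\varepsilon|c_r|$, and $|U^{(q)}|\lessapprox\varepsilon|c_r|$ for $q\ge1$.

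Put $\delta=\varepsilon\tau|c_r|$, so that $\delta^2=n^{-\alpha-4\eta+o(1)}$. From (13) we obtain

$$\|\zeta_l^{(q)}\|_\infty\lessapprox\delta h^{-q},\qquad|\zeta_0(1/2)|\ge c\,\delta,\qquad\|\zeta_l\|_2^2\ge\frac{\tau^2\|\Delta_l\|_\infty^2}h\ge c\,\delta^2h. \tag{14}$$

Use the first bound with $q=\ell$ and $q=\ell+1$. It shows that the $\beta$-Hölder constant of $\sum_l\omega_l\zeta_l$ is $\lessapprox\delta h^{-\beta}\lessapprox\varepsilon^2$, because $\alpha\ge2\beta(1-y)$. This constant tends to zero, so $\Pi_\omega\in\mathcal P$ for all $\omega$ once $L,B\ge C_0(H,\beta)$.

If $y=1$, then $h=1/10$ and each derivative of $f_{t,\xi}$ is bounded uniformly in $t,\xi,\varepsilon$. After enlarging $C_0$, we then have $\Pi_\omega\in\mathcal P^{\rm s}$.

*Step 4: the likelihood ratios.* Let $\mathbb P_\omega$ be the law of one sample $Z=(Z_1,\dots,Z_k)$ under $\Pi_\omega$. Let $N_0,N_1,N_2$ count its points in the three thirds of $[0,1]$.

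Under $\omega=0$, the variables $t$ and $\xi_l$ are mutually independent. As a function of $(t,\xi)$, the likelihood is proportional to $t^{N_0}(1-t)^{N_2}$ times one factor per occupied cell, and the factor for $\mathcal C_l$ involves only $\xi_l$. These variables therefore remain independent given $Z$. Put

$$m_l=\mathbb E_0[\xi_l\mid Z],\qquad Q=\mathbb E_0[T_r(t)\mid Z]=Q_{r,k-N_1}(N_0).$$

Then $|m_l|\le1$, and $m_l=0$ when $\mathcal C_l$ is empty. The law of $(t,\xi)$ under $\omega$ has density $\prod_l(1+\omega_l\tau\xi_lT_r(t))$ with respect to its law under $0$. Hence

$$\mathcal L_\omega:=\frac{\mathrm d\mathbb P_\omega}{\mathrm d\mathbb P_0}=\mathbb E_0\Big[\prod_l\big(1+\omega_l\tau m_lT_r(t)\big)\,\Big|\,Z\Big]. \tag{15}$$

At most $k$ factors differ from one, and $k\tau\to0$. So $1/2\le\mathcal L_\omega\le2$.

Under $\omega=0$, condition on the indices and values of the observations in the middle third. This information is independent of $t$ and determines $m_l$. Given it and $t$, the count $N_0$ is binomial $(k-N_1,t)$. By Lemma 6.1, the conditional mean of $Q^2$ is at most $\lambda_{r,k-N_1}\le\lambda_{r,k}$. A given cell is occupied with probability at most $Ckh$. Using (12), we conclude that

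$$\mathbb E_0[m_l^2]\le Ckh,\qquad n\,\mathbb E_0[(\tau m_lQ)^2]\le Cnkh\tau^2\lambda_{r,k}\lessapprox\varepsilon^2 . \tag{16}$$

In particular, the left-hand side of the second inequality tends to zero.

*Step 5: proof of (a) and (b).* Take the two vectors $\omega,\omega'$ with $\omega_0=1$, $\omega'_0=-1$ and all other entries zero. Their likelihood ratios are $1\pm\tau m_0Q$, so $n\chi^2(\mathbb P_\omega,\mathbb P_{\omega'})\to0$ by (16). Lemma 6.5 and (14) bound the pointwise risk below by $c\delta^2$ and the integrated risk by $c\delta^2h$. When $y=1$, we have $h=1/10$ and both laws belong to $\mathcal P^{\rm s}$.

*Step 6: proof of (c).* Let $\omega,\omega'$ be sign vectors that differ only at $l$. By (15),

$$|\mathcal L_\omega-\mathcal L_{\omega'}|\le2\tau|m_l|\big(|Q|+(1+\tau)^k-1\big)\le2\tau|m_l|\,(|Q|+2k\tau).$$

Together with (16), this gives

$$n\chi^2(\mathbb P_\omega,\mathbb P_{\omega'})\lessapprox\varepsilon^2+nh\tau^4\le\varepsilon^2+\varepsilon^4n^{2z-y}.$$

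So $n\chi^2(\mathbb P_\omega,\mathbb P_{\omega'})\to0$ when $z\le y/2$. Lemma 6.5 and (14) give $R_n^{\rm int}(\mathcal P)\ge\frac12\sum_l\|\zeta_l\|_2^2\ge c\delta^2$.

*Step 7: proof of (d).* Consider an estimator (3) with finite maximal risk $\mathcal R$. The functions $\zeta_l/\|\zeta_l\|_2$ are orthonormal. Put $X_l=\langle\Xi(Z)-\bar f_0,\zeta_l\rangle/\|\zeta_l\|_2$. The variance under $\Pi_0$ and the squared bias under $\Pi_\omega$ give, for every sign vector $\omega$,

$$\mathcal R\ge\frac1n\sum_l\operatorname{Var}_0(X_l),\qquad\mathcal R\ge\sum_l\big(\omega_l\mathbb E_\omega[X_l]-\|\zeta_l\|_2\big)^2 .$$

By (15), the average of $\omega_l\mathcal L_\omega$ over all sign vectors is $\tau m_lQ$, which is centered under $\mathbb P_0$. The average of $\omega_l\mathbb E_\omega[X_l]$ is therefore $s_l=\operatorname{Cov}_0(X_l,\tau m_lQ)$. By (16), $s_l^2\le\operatorname{Var}_0(X_l)/n$ for large $n$. Average the second inequality over $\omega$, apply Jensen's inequality and add the first. This yields

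$$2\mathcal R\ge\sum_l\big[s_l^2+(s_l-\|\zeta_l\|_2)^2\big]\ge\frac12\sum_l\|\zeta_l\|_2^2\ge c\,\delta^2 .$$

In all four cases the risk is at least $n^{-\alpha-4\eta+o(1)}$, and $\eta>0$ is arbitrary. □

**6.5. End of the proofs of Theorems 4.1–4.3.** Apply Proposition 6.1 with $y=y_0$ and with the value $z\in\{0,y_0\}$ that minimizes $y-z+J(z)$. Then $\alpha=\alpha_0=2\beta(1-y_0)$. Parts (a) and (d) give the lower bounds for $R_n^{\rm pt}(\mathcal P)$ and $R_n^{\rm av}(\mathcal P)$.

With $y=y_1$ and the minimizing $z\in\{0,y_1/2\}$, part (c) gives $R_n^{\rm int}(\mathcal P)\ge n^{-\alpha_1-o(1)}$. With $y=z=1$, part (b) gives the lower bound $n^{-J(1)-o(1)}$ over $\mathcal P^{\rm s}$, and hence over $\mathcal P$.

If $\beta\ge1/2$, then $y_1\ge\alpha_*\ge1/2$, and (9) gives $J(y_1/2)\ge J(1)/2$. Thus $\alpha_1\ge\min\{y_1,J(1)\}\ge\min\{\alpha_*,J(1)\}$. Since $\alpha_1\le\alpha_*$, the last claim of Theorem 4.2 follows.

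It remains to prove the classical bound $n^{-\alpha_*-o(1)}$ over $\mathcal P^{\rm s}$. Use the cells of Step 2 with $h=n^{-1/(2\beta+1)}/10$, and the nonrandom cdfs

$$F_\omega=A_1+\varepsilon h^{\beta+1}\sum_l\omega_l\Psi_l,\qquad\omega_l=\pm1 .$$

Their densities lie in $\Sigma(\beta,L)$ and are bounded by $B$ if $C_0$ is large enough. For neighbouring $\omega,\omega'$, the densities of $H\circ F_\omega$ and $H\circ F_{\omega'}$ agree outside one cell. On that cell they are at least $a$ and differ by at most $C\varepsilon h^\beta$. The data are now $nk$ i.i.d. observations, and $nk\,\varepsilon^2h^{2\beta+1}\to0$. Lemma 6.5 bounds both the pointwise and the integrated risk below by $c\,\varepsilon^2h^{2\beta}$. Letting $\eta\to0$ and using $R_n^{\rm av}\ge R_n^{\rm int}$ completes the proof. □

**6.6. Proof of Corollary 4.1.** The ratio $I(\theta)/\theta$ increases strictly from $0$ to $\log2$. So $\vartheta$ increases strictly on $(0,\log2]$ and equals $1$ afterwards.

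Let $y,\alpha>0$ and put $\theta=\alpha/(2\kappa\gamma)$. By (6), $J(y)\ge\alpha$ holds exactly when $\theta\le1$ and $I(\theta)\le(\gamma y/\alpha)\theta$. That is,

$$J(y)\ge\alpha\iff\kappa\ge\frac{\alpha}{2\gamma\,\vartheta(\gamma y/\alpha)}. \tag{17}$$

By (7), $\alpha_0=\alpha_*$ if and only if $J(\alpha_*)\ge\alpha_*$, which means $\kappa\ge\kappa_0$. Likewise $\alpha_1=\alpha_*$ if and only if $J(\alpha_*/2)\ge\alpha_*/2$, which means $\kappa\ge\kappa_0/2$. Applying (17) to the condition $J(1)\ge\alpha_*$ completes the proof of statement 1.

If $\rho\le1/2$, then $I(\theta)\le\gamma\theta$ on $[0,1]$, so $\min\{y,2\kappa\gamma\}\le J(y)\le2\kappa\gamma$. Hence $\alpha_0=\min\{\alpha_*,2\kappa\gamma\}$. The exponent $\min\{\alpha_1,J(1)\}$ cannot exceed this value. It cannot be smaller either, because $R_n^{\rm int}\le R_n^{\rm av}$. As $\rho^{2k}=n^{-2\kappa\gamma+o(1)}$, statement 2 follows.

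If $\rho>1/2$, then $\gamma<\log2$, so $\vartheta(\gamma/\alpha_*)>\vartheta(\gamma)$ and $\kappa_1<\kappa_0$. Statement 3 now follows from statement 1 and Theorem 4.2. □

**6.7. Two classical inequalities.** The first is obtained by integrating the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4).

**Lemma 6.4.** *Let $Y_1,\dots,Y_m$ be i.i.d. symmetric $D\times D$ matrices with $\|Y_1\|_{\rm op}\le M$ and $\|\mathbb E[Y_1^2]\|_{\rm op}\le v$. Then, for a numerical constant $C$,*

$$\mathbb E\Big\|\frac1m\sum_{j=1}^mY_j-\mathbb E[Y_1]\Big\|_{\rm op}\le C\Big(\sqrt{\frac{v\log(2D)}m}+\frac{M\log(2D)}m\Big).$$

The second is the method of Le Cam and Assouad (Tsybakov, 2009, Chapter 2).

**Lemma 6.5.** *Suppose that $m$ i.i.d. observations have law $\mathbb P_\omega$, where $\omega$ is a sign vector. Let the target be $u_0+\sum_l\omega_l\zeta_l$, where the $\zeta_l$ have disjoint supports. Assume that $m\chi^2(\mathbb P_\omega,\mathbb P_{\omega'})\le1/2$ whenever $\omega$ and $\omega'$ differ in one entry. Then every estimator has maximal integrated risk at least $\frac12\sum_l\|\zeta_l\|_2^2$, and maximal risk at a point $x$ at least $\frac12\max_l\zeta_l(x)^2$.*

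Indeed, by Pinsker's inequality, neighbouring product laws are at total variation distance at most $1/2$. It then suffices to integrate $\frac12[(s-b)^2+(s+b)^2]\ge b^2$ against their minimum, one coordinate at a time.
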